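\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\Proj}{\mathsf{Project}}

\title{Agnostic Learning with Optimally Few Imitations}
\author{Claude}
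\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many times must one imitate a labeled distribution in order to classify it well? Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos, and Tankala recently reduced agnostic learning with excess error $\eps$ to $O(1/\eps^5)$ calls to a multiaccuracy oracle of tolerance $\Omega(\eps^2)$, and they asked for lower bounds on the number of calls. We show that the right number is $\Theta(1/\eps^3)$.

More generally, if the best model in the class has error at most $L\ge\eps$, then $O((L/\eps)^3)$ calls, made in $O((L/\eps)^2)$ rounds with tolerance $\Omega(\eps^2/L)$, are enough. Each of these three bounds is optimal up to a constant factor among black-box reductions whose number of calls does not depend on the oracle's sample size. Our reduction takes a gradient step, writes the result in unary, and has the oracle imitate each digit. Its output is the plain average of the oracle's responses. We also lower the cost of omniprediction from $O(1/\eps^7)$ calls to the optimal $O(1/\eps^3)$, and that of swap multicalibration from $O(1/\eps^8)$ to $O(1/\eps^5)$.
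\end{abstract}

\section{Introduction}

Fix a class $\C$ of functions from a feature space $\X$ to $[\pm1]=[-1,1]$, and a distribution $\D$ over labeled examples $(\x,\y)\in\X\times\{\pm1\}$. The feature marginal $\D_\X$ is known and the law of the labels is not. A predictor can be judged against $\C$ in two standard ways.

\paragraph{Distinguishing.}
The error of $h:\X\to[\pm1]$ is $\err(h)=\E|\y-h(\x)|=1-\E[\y h(\x)]$. Put $\opt=\inf_{c\in\C}\err(c)$. The task of \emph{$(\C,\eps)$-agnostic learning} \cite{Hau92,KSS94} is to find $h$ with
\begin{equation}\label{eq:al}
\err(h)\le\opt+\eps.
\end{equation}

\paragraph{Indistinguishability.}
A predictor $p:\X\to[\pm1]$ is \emph{$(\C,\tau)$-multiaccurate} \cite{TTV09,HKRR18} if
\[
\bigl|\E[c(\x)(\y-p(\x))]\bigr|\le\tau\qquad\text{for all }c\in\C.
\]
Labels drawn with mean $p(\x)$ then imitate the real ones as far as $\C$ can tell. A \emph{$(\C,\tau)$-multiaccuracy oracle} takes $n$ independent examples from any distribution with marginal $\D_\X$ and, with probability at least $1-\delta$, returns such a predictor for that distribution. We call $\tau$ its \emph{tolerance}.

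\medskip
It has long been known that $O(1/\eps^2)$ calls to an agnostic learner with excess error $\Omega(\eps)$ give $(\C,\eps)$-multiaccuracy \cite{TTV09,HKRR18}. The main theorem of Casacuberta et al.\ \cite{CGKRST26} is a converse: $O(1/\eps^5)$ calls to a multiaccuracy oracle of tolerance $\Omega(\eps^2)$ give \eqref{eq:al}. Their reduction passes through an intermediate primitive called conditional multiaccuracy. They prove lower bounds on the number of uses of that primitive, and they leave open lower bounds on the number of calls to the multiaccuracy oracle itself \cite[Section 4]{CGKRST26}.

\subsection{Main Result}

We determine the cost of the reduction in calls, in rounds of adaptivity, and in tolerance.

\begin{theorem}[Main, Informal]\label{thm:informal}
Let $0<\eps\le L\le1$, and consider distributions with $\opt\le L$. (For $L=1$ this is no restriction.)
\begin{itemize}
\item For every $\D_\X$ and $\C$, there is an efficient $(\C,\eps)$-agnostic learner whose only access to the data consists of $O((L/\eps)^3)$ calls, in $O((L/\eps)^2)$ rounds, to a $(\C,\eps^2/(12L))$-multiaccuracy oracle.
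\item If $\eps\le L/20$, then every black-box reduction (Definition~\ref{def:bb}) needs $\Omega((L/\eps)^3)$ calls and $\Omega((L/\eps)^2)$ rounds, however small the tolerance. It also needs tolerance $O(\eps^2/L)$, however large its budget of calls.
\end{itemize}
\end{theorem}

At $L=1$, the first part improves the main theorem of \cite{CGKRST26} by a factor of $1/\eps^2$ in both calls and rounds, under the same assumptions. For small $L$ the gain is larger. For instance, error $1.01\,\opt+O(\tau)$ takes a constant number of calls. The second part answers the question above. Table~\ref{tab} also lists our bounds for the stronger goals studied in \cite{CGKRST26}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc|c}
 & \multicolumn{2}{c|}{\cite{CGKRST26}} & \multicolumn{2}{c|}{This paper} & Matching\\
Goal, with error $\eps$ & calls & tolerance & calls & tolerance & lower bounds\\ \hline
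Agnostic learning & $\eps^{-5}$ & $\eps^2$ & $\eps^{-3}$ & $\eps^2$ & yes\\
\quad when $\opt\le L$ & $\eps^{-5}$ & $\eps^2$ & $(L/\eps)^{3}$ & $\eps^2/L$ & yes\\
Omniprediction & $\eps^{-7}$ & $\eps^3$ & $\eps^{-3}$ & $\eps^2$ & yes\\
Smooth omniprediction & $\eps^{-4}$ & $\eps^2$ & $\eps^{-3}$ & $\eps^2$ & not shown\\
Smooth swap multicalibration & $\eps^{-5}$ & $\eps^2$ & $\eps^{-3}$ & $\eps^2$ & not shown\\
Swap multicalibration & $\eps^{-8}$ & $\eps^3$ & $\eps^{-5}$ & $\eps^3$ & not shown
\end{tabular}
\caption{Calls to an ordinary multiaccuracy oracle, up to constant factors. The earlier bounds are Theorems 1.3 and 1.4 of \cite{CGKRST26}, where a conditional call of granularity $\gamma$ costs $1/(\gamma^2\eps)$ ordinary calls of tolerance $\gamma\eps$.}
\label{tab}
\end{table}

\subsection{Why the Exponent Is Three}

\paragraph{A Guiding Example.}
The following informal picture suggests both the algorithm and the lower bound. Let $c$ be an unknown Boolean function, let $\C$ be the convex hull of $\pm1$ and $\pm c$, and let $\E[\y\mid\x]=\eps c(\x)$. To get excess error well below $\eps$, a learner must recover most of $c$. Summarize what it knows about a point $x$ by the posterior mean $U(x)$ of $c(x)$. Initially $U=0$.

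The oracle has to match only two numbers: the mean of the labels it is given, and their correlation with $c$. It is forced to say something new only if no function of $U$ attains both. Among functions of $U$ with a given mean, thresholds have the largest correlation with $c$. So a good query labels the points above some threshold by $+1$ and those below it by $-1$, and it uses the true label on the points within about $\eps$ of the threshold. Farther from the threshold, the weak signal in the true label is worth less than what the learner already knows.

The oracle can answer such a query by revealing a little about the points near the threshold, enough to move each of their values $U(x)$ by a random $\pm\eps$. Each point therefore performs a random walk, and it needs about $1/\eps^2$ steps to approach $\pm1$. The points soon spread over about $1/\eps$ positions, and a call advances only one position. This predicts $1/\eps^2$ rounds of $1/\eps$ calls, with one call for each threshold.

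\subsection{Algorithm Overview}

\paragraph{High-Level Outline.}
We would like to improve a hypothesis $h$ by the gradient step $h(x)+2y/K$, where $K\in\N$ is a resolution parameter. The result is not a hypothesis, because it depends on the label. We use the oracle to remove this dependence without moving away from any member of $\C$.

\paragraph{Step 1: Projection.}
Let $\clip$ denote truncation to $[\pm1]$. For $j\in[K]$ and $u\in\R$, put
\[
d_j=2j-K-1,\qquad z_j(u)=\clip(Ku-d_j),\qquad \theta_j=\frac{d_j}{K+1}.
\]
The vector $(z_1(u),\dots,z_K(u))$ is a unary code for $\clip(u)$. It consists of a run of $+1$s, at most one fractional entry, and a run of $-1$s, and its average is $\clip(u)$. Algorithm~\ref{alg:proj} imitates the digits separately and averages the responses.

\begin{algorithm}[ht]
\caption{$\Proj(\bm u)$}\label{alg:proj}
\begin{algorithmic}[1]
\Require A real-valued, possibly randomized function $\bm u$ of a labeled example.
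\For{$j=1,\dots,K$ in parallel}
\State $p_j=\MA(z_j(\bm u))$ \Comment{Call the oracle on labels with mean $z_j(\bm u)$}
\EndFor
\State \Return $\frac1K\sum_jp_j$
\end{algorithmic}
\end{algorithm}

We measure the distance from $u$ to a number $a\in[\pm1]$ by
\[
\Phi(a,u)=\frac12\sum_{j=1}^K\Bigl((\theta_j-a)\,z_j(u)+|\theta_j-a|\Bigr),
\]
which is a piecewise linear version of $\frac K4(\clip(u)-a)^2$.

\begin{theorem}[Projection]\label{thm:proj}
If its $K$ calls to a $(\C,\tau)$-multiaccuracy oracle succeed, then $h=\Proj(\bm u)$ satisfies
\[
\E\,\Phi(c(\x),h(\x))\le\E\,\Phi(c(\x),\bm u)+K\tau\qquad\text{for all }c\in\C.
\]
\end{theorem}

\paragraph{Step 2: Agnostic Learning.}
Algorithm~\ref{alg:al} is projected gradient descent with this projection. Unwinding the two averages shows that it returns the average of all its oracle responses.

\begin{algorithm}[ht]
\caption{Agnostic Learning}\label{alg:al}
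\begin{algorithmic}[1]
\State $h_1=\Proj(\y)$
\For{$t=1,\dots,K^2-1$}
\State $h_{t+1}=\Proj\bigl(h_t(\x)+2\y/K\bigr)$
\EndFor
\State \Return $h=\frac1{K^2}\sum_{t=1}^{K^2}h_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Agnostic Learning]\label{thm:al}
Algorithm~\ref{alg:al} makes $K^3$ calls to a $(\C,\tau)$-multiaccuracy oracle in $K^2$ rounds and uses $K^2n$ labeled examples. With probability at least $1-K^3\delta$, its output satisfies
\[
\err(h)\le\Bigl(1+\frac2K\Bigr)\opt+(K+1)\tau.
\]
\end{theorem}

The first part of Theorem~\ref{thm:informal} is the case $K=\lceil4L/\eps\rceil$. Indeed, then $2L/K\le\eps/2$, and $K+1\le6L/\eps$ gives $(K+1)\tau\le\eps/2$.

\paragraph{Step 3: Omniprediction and Multicalibration.}
The direction of the gradient step need not be $\y$. Stepping along the residual of a calibrated predictor gives part (i) of the next theorem, and running one descent for each prediction value gives part (iii). Part (ii) has a separate short proof.

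\begin{theorem}\label{thm:multi}
For every $K\in\N$, a $(\C,\tau)$-multiaccuracy oracle can be used to construct a randomized predictor with any one of the following guarantees, provided that all calls succeed.
\begin{enumerate}[(i)]
\item With at most $2K^3$ calls: $(\C,6/K+8K\tau)$-multiaccuracy, $6K\tau$-calibration, and $(\C,6/K+14K\tau)$-omniprediction.
\item With at most $2K^3$ calls: $(\C,6/K+2K\tau)$-smooth swap multicalibration.
\item With at most $2K^5$ calls: $(\C,8/K+4K^2\tau)$-swap multicalibration.
\end{enumerate}
\end{theorem}

\subsubsection{Additional Definitions}

The notions in Theorem~\ref{thm:multi} originate in \cite{HKRR18,GKRSW22,GKR23}, and we use them in the form given in \cite{CGKRST26}. Expectations include the coins of the randomized predictor $\bm q$.

\begin{definition}[Calibration and Multicalibration]
A predictor $\bm q$ is \emph{$\eps$-calibrated} if $\E[w(\bm q(\x))(\y-\bm q(\x))]\le\eps$ for all $w:[\pm1]\to[\pm1]$. It is \emph{$(\C,\eps)$-swap multicalibrated} if $\E[c_{\bm q(\x)}(\x)(\y-\bm q(\x))]\le\eps$ for every family $(c_v)_{v\in[\pm1]}$ of members of $\C$. The \emph{smooth} version asks this only of families for which $v\mapsto c_v(x)$ is $1$-Lipschitz for each $x$.
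\end{definition}

\begin{definition}[Omniprediction]
Let $\mathcal L_1$ consist of the losses $\ell(y,a)=\psi(a)-ya$, with $a\in\R$, such that $\ell(v,\cdot)$ has a minimizer $k_\ell(v)\in[\pm1]$ for every $v\in[\pm1]$. A predictor $\bm q$ is a \emph{$(\C,\eps)$-omnipredictor} if $\E\,\ell(\y,k_\ell(\bm q(\x)))\le\E\,\ell(\y,c(\x))+\eps$ for all $\ell\in\mathcal L_1$ and $c\in\C$. The \emph{smooth} version is restricted to $1$-Lipschitz $k_\ell$.
\end{definition}

\subsection{Analysis Overview}

\paragraph{Upper Bounds.}
The responses $p_1(x),\dots,p_K(x)$ need not be in decreasing order, so they need not form a unary code. This can only help. Among all vectors in $[\pm1]^K$ with a given sum, the unary code minimizes $\sum_j\theta_jp_j$. Re-encoding the average of the responses therefore cannot increase the potential. Moreover, the potential is linear in the digits, with coefficients $\theta_j-c(x)$, and these are tests that multiaccuracy fools. This proves Theorem~\ref{thm:proj}, and the rest is a regret calculation.

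\paragraph{Lower Bounds.}
We hide a random walk at each point of a large domain and let $c$ record where the walk ends. We then build a fixed, memoryless oracle that answers each query by revealing one more step of the walks at a single position. The reduction chooses that position, so it can try to herd many walks to the same place and advance them together. Doing so spreads them apart, and the total spread is bounded. This tradeoff gives the cubic bound.

\subsection{Related Work}

The closest work is \cite{CGKRST26}, whose setting we adopt. Its reduction nests a reweighting loop inside a follow-the-leader loop, while ours has a single loop. Its $\Omega(1/\eps^2)$ lower bound concerns conditional multiaccuracy calls by algorithms that act pointwise on the responses. Earlier, \cite{CGKR25} showed that one exactly multiaccurate predictor has error at most $2\,\opt$, and that no post-processing of it need beat random guessing when $\opt=1/2$. Theorem~\ref{thm:al} shows that $T$ calls bring this factor of $2$ down to $1+O(T^{-1/3})$. The reduction of \cite{CGKRST26} has since been applied to learning with distribution shift \cite{Sta26}.

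Several of our tools are known. Replacing an ordered label by threshold labels is standard in ordinal regression \cite{FH01}. Online gradient descent \cite{Zin03} has been run with \emph{infeasible projections}, which approach every comparator without entering the comparator set, in work on approximation oracles \cite{KKL09,Gar17,HHLL18}. Our contribution here is that one round of multiaccuracy calls implements such a projection. In Theorem~\ref{thm:multi}, the passage from calibrated multiaccuracy to omniprediction is from \cite{GHKRW23}. Randomizing between adjacent forecasts goes back to \cite{Fos99}, and it is combined with online learners for multicalibration in, for example, \cite{GJNPR22,FP26}. Part (ii) adapts the telescoping argument behind Algorithm~1 of \cite{CGKRST26} to weights that change in every round.

The comparison of second moment and spread in Lemma~\ref{lem:slow} was introduced by Paterson, Peres, Thorup, Winkler, and Zwick \cite{PPTWZ09} to bound the overhang of a stack of blocks; see also \cite{FPR18}. Our union bound over short transcripts is in the style of adaptive data analysis \cite{DFHPRR15}.

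\section{Preliminaries}

As in \cite{CGKRST26}, the class $\C$ contains the constant $1$ and is closed under negation and convex combinations. In particular $\opt\le1$. We often omit the argument $\x$ inside expectations.

\begin{definition}[Relabeled Call]
Let $\bm z\in[\pm1]$ be a possibly randomized function of a labeled example. The call $\MA(\bm z)$ takes $n$ fresh examples, replaces each label by a random sign with mean $\bm z$, and runs the oracle. It \emph{succeeds} if the response $p$ satisfies $|\E[c(\x)(\bm z-p(\x))]|\le\tau$ for all $c\in\C$.
\end{definition}

Given the earlier rounds, each call fails with probability at most $\delta$. We only take union bounds over failures, so calls in the same round may share their examples.

The proof of Theorem~\ref{thm:multi}(i), and no other, also needs the means of explicit functions under the known marginal $\D_\X$, to within $\tau$. If $\D_\X$ is given by a sampler, each mean costs $O(\log(2/\delta)/\tau^2)$ unlabeled draws and a further failure probability $\delta$.

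The next lemma collects what we need about the potential. Its proof is in Appendix~\ref{app:upper}. For a number or function $h$, we write $\tilde h=\frac K{K+1}h$.

\begin{lemma}[Unary Potential]\label{lem:phi}
Let $a\in[\pm1]$.
\begin{enumerate}[(i)]
\item \textbf{(Range)} $0\le\Phi(a,u)\le K$ for all $u\in\R$, and $\Phi(a,y)\le\frac K2(1-ay)$ for $y\in\{\pm1\}$.
\item \textbf{(Sorting)} If $p_1,\dots,p_K\in[\pm1]$ have average $h$, then $\sum_j(\theta_j-a)z_j(h)\le\sum_j(\theta_j-a)p_j$.
\item \textbf{(One Step)} For $h\in[\pm1]$ and $\xi\in\{-1,0,1\}$,
\[
\Phi\Bigl(a,h+\frac{2\xi}K\Bigr)-\Phi(a,h)\le\xi(\tilde h-a)+\frac{|\xi|}{K+1}.
\]
\end{enumerate}
\end{lemma}

\section{Upper Bounds}

Throughout this section we assume that all calls succeed.

\subsection{Projection and Regret}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Apply Lemma~\ref{lem:phi}(ii) at each $x$ with $a=c(x)$. This gives
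\[
\E\,\Phi(c,h)-\E\,\Phi(c,\bm u)\le\frac12\sum_{j=1}^K\E\bigl[(\theta_j-c)(p_j-z_j(\bm u))\bigr].
\]
Both $1$ and $c$ belong to $\C$, so the $j$th expectation is at most $(|\theta_j|+1)\tau\le2\tau$.
\end{proof}

A \emph{signal} is a possibly randomized function $\bm\xi\in\{-1,0,1\}$ of a labeled example. In the next lemma the signals may be chosen adaptively. Expectations are over a fresh example and the coins of the signal, with the oracle's responses held fixed.

\begin{lemma}[Regret]\label{lem:regret}
Let $h_1:\X\to[\pm1]$, let $\bm\xi_1,\dots,\bm\xi_R$ be signals, and let $h_{t+1}=\Proj(h_t(\x)+2\bm\xi_t/K)$ for $t<R$. Then for all $c\in\C$,
\[
\sum_{t=1}^R\E\bigl[\bm\xi_t(c-\tilde h_t)\bigr]\le\E\,\Phi(c,h_1)+\frac1{K+1}\sum_{t=1}^R\E|\bm\xi_t|+(R-1)K\tau.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi}(iii),
\[
\E\bigl[\bm\xi_t(c-\tilde h_t)\bigr]-\frac{\E|\bm\xi_t|}{K+1}\le\E\,\Phi(c,h_t)-\E\,\Phi\Bigl(c,h_t+\frac{2\bm\xi_t}K\Bigr).
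\]
For $t<R$, Theorem~\ref{thm:proj} shows that the last expectation is at least $\E\,\Phi(c,h_{t+1})-K\tau$. For $t=R$ it is at least $0$. Now sum over $t$.
\end{proof}

\subsection{Achieving Agnostic Learning}

\begin{proof}[Proof of Theorem~\ref{thm:al}]
There are $R=K^2$ rounds, each making $K$ calls on one batch of $n$ examples. All calls succeed with probability at least $1-K^3\delta$.

Fix $c\in\C$. Since $h_1=\Proj(\y)$, Theorem~\ref{thm:proj} and Lemma~\ref{lem:phi}(i) give
\[
\E\,\Phi(c,h_1)\le\frac K2\err(c)+K\tau.
\]
From $\E[\y h_t]=1-\err(h_t)$ and $\E[\y c]=1-\err(c)$, we also have
\[
\E\bigl[\y(c-\tilde h_t)\bigr]-\frac1{K+1}=\frac K{K+1}\err(h_t)-\err(c).
\]
Lemma~\ref{lem:regret} with $\bm\xi_t=\y$ therefore yields
\[
\frac K{K+1}\sum_{t=1}^R\err(h_t)\le\Bigl(R+\frac K2\Bigr)\err(c)+RK\tau.
\]
The error is affine in the hypothesis, so the average $h$ satisfies
\[
\err(h)\le\Bigl(1+\frac1K\Bigr)\Bigl(1+\frac1{2K}\Bigr)\err(c)+(K+1)\tau\le\Bigl(1+\frac2K\Bigr)\err(c)+(K+1)\tau.
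\]
Take the infimum over $c$.
\end{proof}

\subsection{Achieving Omniprediction and Multicalibration}

Each construction produces predictors $q_1,\dots,q_R$, possibly randomized. The final predictor $\bm q$ evaluates $q_t$ for a uniformly random $t\in[R]$. Given a prediction $v$, let $\tilde{\y}$ be a fresh random sign with mean $v$. Then $(\y-\tilde{\y})/2$ is a signal with conditional mean $(\y-v)/2$. We call it the \emph{residual signal} of the prediction. Let $V=\{-1,-1+2/K,\dots,1\}$, so that $|V|=K+1$.

\begin{proof}[Proof of Theorem~\ref{thm:multi} (Omniprediction)]
Take $R=K^2$ and $h_1=0$. In round $t$, divide $[\pm1]$ into $K$ intervals of length $2/K$, and call their preimages under $h_t$ \emph{cells}.

For each cell $B$, call $\MA(\bm1_B(\x)\y)$. Since $1\in\C$, the mean of the response is within $\tau$ of $\E[\bm1_B\y]$. We thus obtain a number $e_B$ within $2\tau$ of $\E[\bm1_B\y]$. We also have a number $m_B$ within $\tau$ of $\Pr[B]$. Let $v_B\in[\pm1]$ minimize $|e_B-v_Bm_B|$. The candidate $\E[\y\mid B]$, or $0$ if $\Pr[B]=0$, shows that the minimum is at most $3\tau$. Hence
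\[
\bigl|\E[\bm1_B(\y-v_B)]\bigr|\le6\tau.
\]
Let $q_t=v_B$ on each cell $B$, and update $h_t$ as in Lemma~\ref{lem:regret} using the residual signal of $q_t$. This takes at most $2K$ calls for each $t$.

Summing over cells shows that every $q_t$, and hence $\bm q$, is $6K\tau$-calibrated. On each cell, $\tilde h_t$ is within $1/K$ of a constant in $[\pm1]$. Therefore $\E[\tilde h_t(\y-q_t)]\le6K\tau+2/K$. By Lemma~\ref{lem:regret} and $\Phi\le K$, for every $c\in\C$,
\[
\frac1R\sum_t\E\bigl[(c-\tilde h_t)(\y-q_t)\bigr]\le\frac{2K}R+\frac2K+2K\tau.
\]
Adding these bounds gives $\E[c(\y-\bm q)]\le6/K+8K\tau$. This is the claimed multiaccuracy, as $\C$ is closed under negation.

Finally, every $\ell\in\mathcal L_1$ satisfies $\ell(y,a)=\ell(v,a)-a(y-v)$. Since $\ell(v,k_\ell(v))\le\ell(v,a)$ for all $a$,
\[
\E\,\ell(\y,k_\ell(\bm q))-\E\,\ell(\y,c)\le\E\bigl[(c-k_\ell(\bm q))(\y-\bm q)\bigr]\le\frac6K+14K\tau.\qedhere
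\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi} (Smooth Swap Multicalibration)]
Take $R=K^2$. Keep a predictor $p^v_t$ for each $v\in V$, starting from $p^v_1=0$. At any point $x$, the quantity $p_t^v(x)-v$ is nonnegative for $v=-1$ and nonpositive for $v=1$. So there is a probability vector $(m^v_t(x))_{v\in V}$, supported on two adjacent values, with
\begin{equation}\label{eq:hedge}
\sum_vm_t^v(x)\bigl(p_t^v(x)-v\bigr)=0.
\end{equation}
Let $q_t(x)$ be drawn from this vector, and set $p^v_{t+1}=\MA\bigl(m_t^v\y+(1-m_t^v)p_t^v\bigr)$. This takes $(K+1)K^2\le2K^3$ calls in total.

Fix a $1$-Lipschitz family $(c_v)$. Multiaccuracy gives $\E[c_vm_t^v(\y-p_t^v)]\le\E[c_v(p^v_{t+1}-p_t^v)]+\tau$. The right side telescopes, so
\[
\frac1R\sum_t\sum_v\E\bigl[c_vm_t^v(\y-p_t^v)\bigr]\le(K+1)\Bigl(\frac1R+\tau\Bigr)\le\frac2K+2K\tau.
\]
On the support of $m_t(x)$, the value $c_v(x)$ varies by at most $2/K$. Hence \eqref{eq:hedge} implies $\sum_vc_vm_t^v(p_t^v-v)\le4/K$ pointwise. Adding the two bounds gives $\E[c_{\bm q}(\y-\bm q)]\le6/K+2K\tau$.
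\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi} (Swap Multicalibration)]
Take $R=K^3$. For each $v\in V$, run a copy $h^v_t$ of the iteration in Lemma~\ref{lem:regret}, starting from $h_1^v=0$. This takes at most $(K+1)KR\le2K^5$ calls.

Define $q_t(x)$ as follows. If $\tilde h_t^{1}(x)\ge0$, predict $1$. Otherwise, if $\tilde h_t^{-1}(x)\le0$, predict $-1$. In the remaining case there are adjacent $v<v'$ with $\tilde h^v_t(x)>0\ge\tilde h^{v'}_t(x)$, and we randomize between them so that $\tilde h_t^{q_t(x)}(x)$ has mean zero. In all cases, for both values of $y$,
\begin{equation}\label{eq:hedge2}
\E_{q_t}\bigl[\tilde h_t^{q_t(x)}(x)\,(y-q_t(x))\bigr]\le\frac2K.
\end{equation}
Indeed, in the first two cases the product is nonpositive, and in the third we may replace $y$ by $v$ without changing the expectation.

Let $\bm\xi^v_t$ equal the residual signal of $q_t$ when $q_t(\x)=v$, and $0$ otherwise. Then $\sum_v\E|\bm\xi_t^v|\le1$. Given a family $(c_v)$, apply Lemma~\ref{lem:regret} to copy $v$ with comparator $c_v$, and sum over $v$:
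\[
\frac12\sum_t\E\bigl[(c_{q_t}-\tilde h_t^{q_t})(\y-q_t)\bigr]\le(K+1)K+\frac R{K+1}+(K+1)RK\tau.
\]
Multiplying by $2/R$ and adding \eqref{eq:hedge2} gives $\E[c_{\bm q}(\y-\bm q)]\le8/K+4K^2\tau$.
\end{proof}

\section{Lower Bounds}

We now show that none of the three parameters of Theorem~\ref{thm:al} can be improved. Some restriction on the reduction is unavoidable, since an inefficient algorithm that knows $\C$ can make one call and then search $\C$ for the function best correlated with the response.

\begin{definition}[Black-Box Reduction]\label{def:bb}
A black-box reduction is a randomized, computationally unbounded algorithm. It knows a finite domain $\X$, the marginal $\D_\X$, and the oracle's parameters $\tau,\delta,n$, but it does not know $\C$. It receives $m$ labeled examples from $\D$. It makes at most $T$ oracle calls in at most $R$ rounds. In each call it submits an arbitrary list of $n$ labeled points and receives the full table of the response. It then outputs the table of a function $h:\X\to[\pm1]$. The budgets $T$ and $R$ do not depend on $n$ or $|\X|$, and $m$ does not depend on $|\X|$.
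\end{definition}

The reductions in Table~\ref{tab}, old and new, have this form. A reduction in this model may inspect its examples, and its queries need not be pointwise functions of earlier responses, or even samples from $\D_\X$. The model does not cover reductions whose number of calls grows with $n$, or whose hypothesis calls the oracle at prediction time. We make no claim about those.

\begin{theorem}\label{thm:lower}
Let $L,\tau,\delta\in(0,1]$ and $W,T,R\in\N$, and suppose that one of the following holds:
\[
\text{(a) } T\le W^3/16,\qquad\text{(b) } R\le W^2/4,\qquad\text{(c) } \tau\ge L/W^2.
\]
Let $n$ be sufficiently large, let $m$ be arbitrary, and then let $N$ be sufficiently large. Let $\D_\X$ be uniform on $\X=[N]$. For every black-box reduction with these parameters, there are
\begin{itemize}
\item a class $\C=\mathrm{conv}\{\pm1,\pm c\}$ with $c:\X\to\{\pm1\}$,
\item a distribution $\D$ with marginal $\D_\X$ and $\opt\le L$, and
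\item a deterministic, memoryless $(\C,\tau)$-multiaccuracy oracle with sample size $n$ and failure probability at most $\delta$,
\end{itemize}
such that, with probability at least $0.99$, the output satisfies $\err(h)>\opt+L/(20W)$.
\end{theorem}

Taking $W=\lfloor L/(20\eps)\rfloor$ gives the second part of Theorem~\ref{thm:informal}. The bounds for $L=1$ also apply to omniprediction. To see this, note that $\ell(y,a)=\max(1,|a|)-ya$ belongs to $\mathcal L_1$ with $k_\ell=\sign$, so an omnipredictor $\bm q$ yields the hypothesis $x\mapsto\E[\sign(\bm q(x))]$, which satisfies \eqref{eq:al}.

For the rest of the section, fix one of the cases (a), (b), (c) that holds. The proofs of the three lemmas below are in Appendix~\ref{app:lower}.

\subsection{Hidden Random Walks}

Put $\Delta=1/W$, $\beta=\Delta/6$, and $\eta=\tau/8$. A \emph{site} is one of the $2W-1$ multiples of $\Delta$ in $(-1,1)$.

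We first define a random \emph{type} $\omega$ and a sign $c(\omega)$. With probability $1-L$, the type is a special \emph{easy} type, and $c(\omega)=1$. Otherwise it is \emph{hard}, and it is the trajectory of the following walk.
\begin{itemize}
\item The walk starts at $0$ in cases (a) and (b), and at a uniformly random site in case (c).
\item It takes fair steps of $\pm\Delta$ until it reaches $\pm1$ or has taken $R+1$ steps.
\item If it is then at a position $u\ne\pm1$, it jumps to a random sign with mean $u$.
\end{itemize}
For a hard type, $c(\omega)$ is the final position. Let $\pi$ be the law of the type, $\Omega$ its finite support, and $\pi_{\min}$ its smallest atom. Expectations of functions on $\Omega$ are under $\pi$.

A \emph{node} $v$ is the set of hard types that share a given initial segment, and its position $U(v)$ is the last position of that segment. The easy type forms a node of its own, with position $1$. The walk is a martingale, so $\E[c\mid v]=U(v)$. A node with $|U(v)|=1$ is a \emph{leaf}, and it contains a single type. A node is \emph{live} if $|U(v)|<1$ and its segment has at most $R$ steps. A live node has two equally likely children, at positions $U(v)\pm\Delta$.

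A \emph{cut} $S$ is a partition of $\Omega$ into live nodes and leaves. It describes how much of each walk has been revealed. We write $U_S(\omega)$ for the position of the node of $S$ containing $\omega$. The initial cut $S_0$ reveals only whether the type is hard and, if so, where its walk starts. For a set $\Theta$ of sites, \emph{splitting} $S$ at $\Theta$ replaces each node of $S$ with position in $\Theta$ by its two children. We denote the resulting partition by $S^\Theta$. After at most $R$ splittings of $S_0$ we still have a cut.

\begin{lemma}[Slow Diffusion]\label{lem:slow}
In cases (a) and (b), let $S$ be obtained from $S_0$ by splitting at $\Theta_1,\dots,\Theta_r$ in turn, where $r\le R$ and $\sum_i|\Theta_i|\le T$. In case (c), let $S=S_0$. Then $\E\bigl[|U_S|\bigm|\text{hard}\bigr]\le1/2$.
\end{lemma}

\subsection{An Oracle That Reveals Little}

A reduction's only handle on the unrevealed part of a walk will be a very noisy label. The next definition describes the queries that it can form from such labels.

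\begin{definition}[Flatness]
A live node $v$ is \emph{flat} for $g:\Omega\to[\pm1]$ if
\[
\bigl|\E[(c-U(v))\,g\mid v]\bigr|\le\frac\Delta2\bigl(1-|\E[g\mid v]|\bigr)+\eta.
\]
A cut is flat for $g$ if all its live nodes are.
\end{definition}

\begin{lemma}[Lazy Imitation]\label{lem:lazy}
For every $g:\Omega\to[\pm1]$, there are a function $F_g:\Omega\to[\pm1]$ and a set $\Theta_g$ of at most one site, empty in case (c), with the following properties.
\begin{enumerate}[(i)]
\item $\E[F_g]=\E[g]$ and $|\E[c\,(F_g-g)]|\le\eta+\tau/2$.
\item Let $S$ be a cut that is flat for $g$, with $S=S_0$ in case (c). Then $F_g$ is constant on each node of $S^{\Theta_g}$.
\end{enumerate}
\end{lemma}

The function $F_g$ does not depend on $S$. This is why the oracle will need no memory.

\paragraph{The Instance.}
Give each $x\in[N]$ an independent type $\omega_x\sim\pi$, and write $c(x)=c(\omega_x)$. Under $\D$, easy points have label $1$, and hard points have $\E[\y\mid\x=x]=\beta c(x)$.

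\paragraph{The Oracle.}
Fix a finite set $G\subseteq[\pm1]$ that has a point within $\eta/4$ of every number in $[\pm1]$. The oracle first computes a \emph{summary} of its input $(x_i,z_i)_{i\le n}$. The summary is $\bot$ if some point is repeated, or if some type $\omega$ occurs fewer than $\pi(\omega)n/2$ times. Otherwise it is the function $g:\Omega\to G$ obtained by rounding the average label of each type to the nearest point of $G$. The oracle returns $x\mapsto F_g(\omega_x)$, where we put $F_\bot=0$ and $\Theta_\bot=\emptyset$.

\paragraph{Views.}
For the analysis, draw one label $Y_x$ for every $x$ according to $\D$, so that the pairs $(\omega_x,Y_x)$ are independent. The \emph{$S$-view} lists, for every $x$, the label $Y_x$ and the node of $S$ containing $\omega_x$.

\begin{lemma}[What a View Can Do]\label{lem:view}
Fix a cut $S$. Probabilities below are over the pairs $(\omega_x,Y_x)$.
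\begin{enumerate}[(i)]
\item Let $n\ge(16/(\eta\pi_{\min}))^3$, and consider an oracle input that is a fixed function of the $S$-view. Except with probability $2|\Omega|n^{-1/3}$, its summary is either $\bot$ or a function for which $S$ is flat.
\item Suppose that $\E[|U_S|\mid\text{hard}]\le1/2$, and let the hypothesis $h$ be a fixed function of the $S$-view. Then $\err(h)>\err(c)+L/(20W)$ except with probability $O(1/N)$, where the constant depends only on $L$ and $W$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bounds for Calls, Rounds, and Tolerance}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat\pi$ be the empirical distribution of the $N$ types. Call the assignment of types \emph{typical} if $\|\hat\pi-\pi\|_1\le\min\{\eta,\pi_{\min}/4,\beta L\}$. This has probability tending to $1$ as $N\to\infty$.

\emph{Typical assignments give legal instances.} First,
\[
\opt\le\err(c)=(1-\beta)\,\hat\pi(\text{hard})\le(1-\beta)(1+\beta)L\le L.
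\]
Next, suppose that the oracle receives $n$ independent examples $(\x,\bm z)$ with uniform marginal, and let $g^*(\omega)=\E[\bm z\mid\omega_{\x}=\omega]$. Each type has probability $\hat\pi(\omega)\ge3\pi(\omega)/4$. By Chebyshev's inequality, except with probability $\delta/2$, every type occurs at least $\pi(\omega)n/2$ times and has average label within $\eta/4$ of $g^*(\omega)$. The size of $n$ needed for this depends only on $\pi,\eta,\delta$. The points are distinct except with probability $n^2/N\le\delta/2$. So with probability at least $1-\delta$, the summary is a function $g$ with $\|g-g^*\|_\infty\le\eta/2$. In that case, for $\phi\in\{1,c\}$, Lemma~\ref{lem:lazy}(i) gives
\[
\Bigl|\sum_\omega\hat\pi(\omega)\phi(\omega)\bigl(g^*(\omega)-F_g(\omega)\bigr)\Bigr|\le\frac\eta2+2\|\hat\pi-\pi\|_1+\eta+\frac\tau2\le\tau.
\]
Thus the oracle is a $(\C,\tau)$-multiaccuracy oracle.

\emph{The reduction fails on a random assignment.} Its $m$ examples fall on distinct points except with probability $m^2/N$, and then we may take their labels to be the corresponding $Y_x$. Fix these distinct points and the reduction's coins. Both are independent of the pairs $(\omega_x,Y_x)$.

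A \emph{script} is a sequence of $r\le R$ batches of summaries, with at most $T$ summaries in total. We allow $r=0$. The number $M$ of scripts does not depend on $n$, $m$, or $N$. A script determines cuts $S_i=S_{i-1}^{\Theta_i}$, where $\Theta_i$ is the union of $\Theta_g$ over the summaries $g$ in batch $i$. In case (c) all these cuts equal $S_0$. Call the script \emph{admissible} if, for each $i$, the cut $S_{i-1}$ is flat for every $g\ne\bot$ in batch $i$.

Fix an admissible script. Imagine answering the first $r$ rounds with the responses $x\mapsto F_g(\omega_x)$ that the script prescribes, whatever the reduction submits. By Lemma~\ref{lem:lazy}(ii), all these responses are functions of the $S_r$-view. So is the event that the reduction's batch sizes agree with the script, and so is its next action when they do. That action is either a batch of at most $T$ oracle inputs or a final hypothesis. By Lemma~\ref{lem:slow}, both parts of Lemma~\ref{lem:view} apply to it with $S=S_r$. A union bound shows that, except with probability
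\[
2MT|\Omega|\,n^{-1/3}+O(M/N),
\]
the conclusions of Lemma~\ref{lem:view} hold for the next action after every admissible script.

On this event, consider the real execution. We claim that its summaries always form an admissible script. This holds for the empty script. If it holds after $r$ rounds, then the real execution so far coincides with the imagined one for that script, and conclusion (i) shows that the next batch preserves admissibility. When the reduction stops, conclusion (ii) gives
\[
\err(h)>\err(c)+\frac L{20W}\ge\opt+\frac L{20W}.
\]

Choose $n$, and then $N$, so that all the exceptional events, including that of an atypical assignment, have total probability at most $0.01$. By averaging, there is a typical assignment on which the last display holds with probability at least $0.99$.
\end{proof}

\appendix

\section{Deferred Proof for the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
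The intervals $[d_j-1,d_j+1]$ tile $[-K,K]$ in increasing order. Hence $\sum_jz_j(u)=K\clip(u)$, and each $u$ has an index $k$ with $z_j(u)=1$ for $j<k$ and $z_j(u)=-1$ for $j>k$. The numbers $\theta_j$ are increasing, lie in $[\pm1]$, and sum to zero.

\textbf{(Range)} We have $0\le\Phi(a,u)\le\sum_j|\theta_j-a|$. For $\theta,a\in[\pm1]$ we also have $|\theta-a|\le1-\theta a$, so the last sum is at most $K$. If $y\in\{\pm1\}$, then $z_j(y)=y$ for all $j$, and so $\Phi(a,y)\le\frac12(-Kay+K)$.

\textbf{(Sorting)} Let $k$ be the index above for $u=h$. Since $\sum_j(p_j-z_j(h))=0$,
\[
\sum_j(\theta_j-a)\bigl(p_j-z_j(h)\bigr)=\sum_j(\theta_j-\theta_k)\bigl(p_j-z_j(h)\bigr).
\]
On the right, both factors are nonpositive for $j<k$ and nonnegative for $j>k$. So the sum is nonnegative.

\textbf{(One Step)} The case $\xi=0$ is trivial. Both sides are affine in $h$ between consecutive points of $-1+\frac2K\mathbb Z$, so we may assume $h=2s/K-1$ with $s\in\{0,\dots,K\}$. Then $z_j(h)=1$ for $j\le s$, and $z_j(h)=-1$ for $j>s$.

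If $\xi=1$ and $s<K$, only digit $s+1$ changes, and $\Phi$ changes by $\theta_{s+1}-a=\tilde h-a+\frac1{K+1}$. If $\xi=-1$ and $s>0$, only digit $s$ changes, and $\Phi$ changes by $a-\theta_s=a-\tilde h+\frac1{K+1}$. In the remaining cases $h=\xi$. Then the left side is $0$ and the right side is $1-\xi a\ge0$.
\end{proof}

\section{Deferred Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Condition throughout on the type being hard. In case (c), $\E|U_{S_0}|=(W-1)/(2W-1)<1/2$.

In cases (a) and (b), let $U_i$ be the position after $i$ splittings, so that $U_0=0$. For $\theta\in\Theta_i$, put $\mu_{i,\theta}=\Pr[U_{i-1}=\theta]$. The $i$th splitting adds a fair step of $\pm\Delta$ when $U_{i-1}\in\Theta_i$, so
\[
\E[U_r^2]=\Delta^2\sum_{i,\theta}\mu_{i,\theta}.
\]
In case (b) this is at most $\Delta^2R\le1/4$.

For case (a), let $(U_i')$ be an independent copy of the process, and consider the spread $\E|U_i-U_i'|$. If $H$ is the distribution function of $U_i$, the spread equals $\int_{-1}^12H(1-H)\le1$. Given $U_{i-1}$ and $U'_{i-1}$, Jensen's inequality shows that the expected distance does not decrease in the $i$th splitting. If $U_{i-1}=U'_{i-1}\in\Theta_i$, it increases from $0$ to $\Delta$. Hence $\Delta\sum_{i,\theta}\mu_{i,\theta}^2\le1$. The sum has at most $T$ terms, so Cauchy--Schwarz gives
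\[
\E[U_r^2]\le\Delta^2\sqrt{T/\Delta}=\sqrt{T/W^3}\le\frac14.
\]
In both cases $\E|U_r|\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
In case (c), if $S_0$ is not flat for $g$, take $F_g=g$ and $\Theta_g=\emptyset$. Both properties then hold trivially. Assume from now on that we are not in this situation.

Define a cut $S_g$ by following each trajectory to its first live node that is flat for $g$, or to its leaf if there is none. Every cut that is flat for $g$ refines $S_g$. In case (c), $S_g=S_0$. Let $A$ be the union of the live nodes of $S_g$, and set $F_g=g$ outside $A$. If $A$ is empty we are done, with $\Theta_g=\emptyset$.

Write $\langle\phi\rangle=\E[\bm1_A\phi]$ and $U=U_{S_g}$. On $A$, let $f$ be the average of $g$ over the node of $S_g$, and let $\sigma\in\{\pm1\}$ be the direction of the walk's next step from that node. Then $\langle f\rangle=\langle g\rangle$ and $\langle cf\rangle=\langle Uf\rangle=\langle Ug\rangle$. Negating $g$ does not change $S_g$. So, by negating both $g$ and $F_g$ if necessary, we may assume $\langle cg\rangle\ge\langle cf\rangle$. Flatness now gives
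\begin{equation}\label{eq:target}
\langle cf\rangle\le\langle cg\rangle\le\langle Uf\rangle+\frac\Delta2\langle1-|f|\rangle+\eta.
\end{equation}

\emph{Replacing $f$ by a threshold.} For a site $\theta$ and $s\in[\pm1]$, consider the function equal to $\sign(U-\theta)$ where $U\ne\theta$, and to $s$ where $U=\theta$. Let $\theta$ run through the sites in increasing order, with $s$ decreasing from $1$ to $-1$ at each site. The value $\langle\cdot\rangle$ of this function then moves continuously from $\langle1\rangle$ to $-\langle1\rangle$. Fix $\theta$ and $s$ for which the function, which we call $f^+$, satisfies $\langle f^+\rangle=\langle f\rangle$.

Let $\theta'=\theta-\Delta/2$ if $s\ge0$, and $\theta'=\theta+\Delta/2$ otherwise. Then $|U-\theta'|\ge\Delta/2$ everywhere on $A$. So for every $b\in[\pm1]$,
\[
(U-\theta')\,b+\frac\Delta2(1-|b|)\le|U-\theta'|.
\]
Equality holds pointwise for $b=f^+$. Indeed, where $U\ne\theta$ we have $f^+=\sign(U-\theta')$, and where $U=\theta$ both sides equal $\Delta/2$. Comparing $b=f$ with $b=f^+$, and using $\langle f^+\rangle=\langle f\rangle$ and \eqref{eq:target}, we obtain
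\begin{equation}\label{eq:thr}
\langle cg\rangle\le\langle Uf^+\rangle+\frac\Delta2\langle1-|f^+|\rangle+\eta.
\end{equation}

\emph{Cases (a) and (b).} Let $\Theta_g=\{\theta\}$ and $p=f^++(1-|f^+|)\sigma$, which takes values in $[\pm1]$. On every live node of $S_g$, the step $\sigma$ has mean $0$, and $c\sigma$ has mean $\Delta$. Hence $\langle p\rangle=\langle g\rangle$, and by \eqref{eq:thr},
\[
\langle cp\rangle=\langle Uf^+\rangle+\Delta\langle1-|f^+|\rangle\ge\langle cg\rangle-\eta.
\]

\emph{Case (c).} Let $\Theta_g=\emptyset$ and $p=f^+$, so again $\langle p\rangle=\langle g\rangle$. The function $1-|f^+|$ is supported on a single node of $S_0$, which has probability $L/(2W-1)\le L\Delta$. By \eqref{eq:thr} and $L\Delta^2\le\tau$,
\[
\langle cp\rangle=\langle Uf^+\rangle\ge\langle cg\rangle-\eta-\tau/2.
\]

In all cases $\langle cf\rangle\le\langle cg\rangle\le\langle cp\rangle+\eta+\tau/2$. So some convex combination of $f$ and $p$, taken as the definition of $F_g$ on $A$, satisfies (i).

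For (ii), the function $F_g$ is constant on each node of $S_g^{\Theta_g}$, because $1-|f^+|$ vanishes where $U\ne\theta$. It remains to check that $S^{\Theta_g}$ refines $S_g^{\Theta_g}$ when $S$ refines $S_g$. A node of $S_g$ with position in $\Theta_g$ either belongs to $S$, and then it is split in both, or is already subdivided in $S$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:view}]
Given the $S$-view, the types $\omega_x$ remain independent. If $x$ is in a hard node $v$, then by Bayes' rule each $\omega\in v$ has conditional probability
\begin{equation}\label{eq:bayes}
\pi(\omega\mid v)\,\lambda_x(c(\omega)),\qquad\text{where}\quad\lambda_x(b)=\frac{1+\beta bY_x}{1+\beta U(v)Y_x}.
\end{equation}

\emph{(i)} Condition on the view, which fixes the input $(x_i,z_i)_{i\le n}$. We may assume that the points are distinct, since otherwise the summary is $\bot$. Let $n_\omega$ be the number of input points of type $\omega$, and $s_\omega$ the sum of their submitted labels. Let $\bar n_\omega$ and $\bar s_\omega$ be the conditional means. Each of these $2|\Omega|$ sums has variance at most $n$. By Chebyshev's inequality, except with probability $2|\Omega|n^{-1/3}$, all are within $n^{2/3}$ of their means.

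Assume that this happens and that the summary is $g\ne\bot$. Then $n_\omega\ge\pi_{\min}n/2$ and $\bar n_\omega>0$ for all $\omega$. Since $|\bar s_\omega|\le\bar n_\omega$,
\[
\Bigl|g(\omega)-\frac{\bar s_\omega}{\bar n_\omega}\Bigr|\le\frac\eta4+\frac{2n^{2/3}}{n_\omega}\le\frac\eta2.
\]

Fix a live node $v$ of $S$, and let $I$ index the input points in $v$. By \eqref{eq:bayes}, for $\omega\in v$ we have $\bar s_\omega/\bar n_\omega=\gamma_{c(\omega)}$, where
\[
\gamma_b=\frac{\sum_{i\in I}z_i\lambda_{x_i}(b)}{\sum_{i\in I}\lambda_{x_i}(b)},
\qquad\text{so that}\qquad
1+z\gamma_b=\frac{2\sum_{i\in I:z_i=z}\lambda_{x_i}(b)}{\sum_{i\in I}\lambda_{x_i}(b)}\quad\text{for }z\in\{\pm1\}.
\]
Flipping $b$ changes each $\lambda_{x_i}(b)$ by a factor of at most $\frac{1+\beta}{1-\beta}$. Hence $1+z\gamma_b\le\kappa(1+z\gamma_{-b})$, where
\[
\kappa=\Bigl(\frac{1+\beta}{1-\beta}\Bigr)^2=1+\frac{4\beta}{(1-\beta)^2}\le1+\Delta,
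\]
using $\beta=\Delta/6\le1/6$. Put $\bar\gamma=\E[\gamma_c\mid v]$. For both values of $z$, we get
\[
|\gamma_1-\gamma_{-1}|\le\Delta\min_b(1+z\gamma_b)\le\Delta(1+z\bar\gamma).
\]
Consequently
\[
\bigl|\E[(c-U(v))\gamma_c\mid v]\bigr|=\frac{|\gamma_1-\gamma_{-1}|}2\bigl(1-U(v)^2\bigr)\le\frac\Delta2\bigl(1-|\bar\gamma|\bigr).
\]
Now replace $\gamma_c$ by $g$. The left side changes by at most $\eta/2$, because $\E[|c-U(v)|\mid v]\le1$. The right side changes by at most $\eta/4$. So $v$ is flat for $g$.

\emph{(ii)} The function $c$ is exactly right on easy points, so
\[
\err(h)-\err(c)\ge Z:=\frac\beta N\sum_{x\text{ hard}}\bigl(1-h(x)c(x)\bigr).
\]
For $x$ in a hard node with position $U$, \eqref{eq:bayes} shows that the conditional mean of $c(x)$ is $\nu_x=(U+\beta Y_x)/(1+\beta UY_x)$. Given the view, $Z$ has variance at most $1/N$ and mean at least
\[
Z':=\frac\beta N\sum_{x\text{ hard}}\bigl(1-|\nu_x|\bigr).
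\]
The variable $Z'$ is itself an average of $N$ independent terms in $[0,1]$. Given only the node, $Y_x$ equals $\pm1$ with probability $(1\pm\beta U)/2$. So $|\nu_x|$ has mean
\[
\frac{|U+\beta|+|U-\beta|}2\le|U|+\frac16.
\]
It follows that $\E Z'\ge\beta L(1-\frac12-\frac16)=L/(18W)$. Applying Chebyshev's inequality to $Z'$, and then to $Z$ given the view, shows that $Z>L/(20W)$ except with probability $O(1/N)$.
\end{proof}

\end{document}
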